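# How Asymmetric Can a Contracting RNN Be? A Sharp Power Law for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) with symmetric, negative definite weights is contracting at every gain and for every input. We ask how far the weights can depart from symmetry before this is lost. Suppose the symmetric part of the weight matrix has eigenvalues in $[-\kappa a,-a]$. We prove that the largest antisymmetric part tolerated by all such networks, of all sizes, has norm $a^{\gamma(\kappa)+o(1)}$ as $a\to\infty$. The exponent is given exactly by an extremal problem for a single neuron. It equals $1$ at $\kappa=1$, lies strictly between $1/2$ and $1$ for $\kappa>1$, and tends to $1/2$ as $\kappa\to\infty$. Certificates based on a constant metric stop at $2\sqrt{1+a}$, so they lose a power of $a$ for every $\kappa$. The same law governs negative feedback between modules that communicate through firing rates.

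## 1 Introduction

Kozachkov, Ennis and Slotine [1] build stable assemblies out of contracting RNNs. The modules have the form

$$\dot x=-x+W\phi(x)+u(t),\qquad x\in\mathbb R^n,\tag{1}$$

where $\phi$ acts coordinatewise with slopes in $[0,1]$. The time constant has been absorbed into $t$, and the maximal gain into $W$.

They prove that a symmetric $W\prec I$ gives contraction, however negative its eigenvalues. They then discuss the conjecture, which they attribute to [2], that diagonal stability of $W-I$ is enough. They show that a constant metric cannot prove it. Finally, they ask for a less restrictive contraction condition in terms of the eigenvalues of the symmetric part of $W$.

For constant inputs, an upper bound on those eigenvalues already gives global convergence [3]. For arbitrary inputs, later work has found optimal rates for symmetric weights [4] and conditions in weighted $\ell_1$ and $\ell_\infty$ norms [5]. The closest result is the linear matrix inequality of Gokhale, Proskurnikov, Kawano and Bullo [6], which covers nonsymmetric weights and uses a constant metric. The usual way past such tests is a dynamic multiplier, but the classical multipliers do not preserve incremental positivity [7].

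We determine the exponent of the best possible condition of the requested kind when inhibition is strong. By rescaling, this is also the regime of high gain or weak leak.

### 1.1 Contraction Analysis

The difference of two solutions of (1), multiplied by $e^t$, solves

$$\dot\xi=WD(t)\xi,\qquad D(t)\text{ measurable and diagonal},\quad 0\preceq D(t)\preceq I.\tag{2}$$

Let $\Lambda(W)$ be the infimum of those $\lambda$ for which some $C$ gives $|\xi(t)|\le Ce^{\lambda t}|\xi(0)|$ for all $D$, all solutions and all $t\ge0$. Then $0\le\Lambda(W)\le\|W\|$, where $\|\cdot\|$ is the spectral norm. Also $\Lambda(\theta W)=\theta\Lambda(W)$ for $\theta>0$.

We call $W$ **contracting** if $\Lambda(W)<1$. Then (1) contracts in a fixed, generally non-Euclidean norm, for every input and activation. For smooth $\phi$ it also contracts in a metric $M(x,t)$ in the sense of [8]. See Section A.1.

This paper contributes:

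- A contraction condition that does not depend on the number of neurons and goes polynomially beyond constant metrics.
- Unstable networks showing that its exponent is optimal, even for antisymmetric parts of rank two.
- The corresponding sharp law for assemblies coupled through firing rates.

## 2 Network of Networks Model

In [1], feedback between modules is linear in the voltages, and suitably weighted negative feedback may be arbitrarily strong. Here we let modules communicate through firing rates, as the neurons within a module do:

$$\dot x_i=-x_i-S_i\phi(x_i)+\sum_{j=1}^pL_{ij}\phi(x_j)+u_i(t),\qquad i=1,\dots,p.\tag{3}$$

This is (1) with $W=-S+L$ and $S=\operatorname{BlockDiag}(S_1,\dots,S_p)$. We assume that

$$S=S^T,\qquad aI\preceq S\preceq\kappa aI.\tag{4}$$

The **tolerance** $r(a,\kappa)$ is the supremum of those $r$ for which $-S+A$ is contracting for every size $n$, every $S$ satisfying (4), and every $A=-A^T$ with $\|A\|\le r$.

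### 2.1 A Single Neuron Determines the Exponent

Let $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. For real signals and $0<s\le1$, put

$$\langle f,g\rangle_s=\int_{\mathbb R}\hat f(\omega)\overline{\hat g(\omega)}\,|\omega|^{s-1}d\omega,\qquad\|f\|_s^2=\langle f,f\rangle_s.$$

A **gated pair** $(x,z)$ consists of two nonzero real functions in $C_c^\infty(\mathbb R)$ with disjoint supports. It idealizes a perturbation of one high-gain neuron. While the neuron is off, its rate perturbation $z$ vanishes. While it is on, inhibition holds its voltage perturbation $x$ at zero.

For $0<s<1$ and $\kappa\ge1$, define

$$\rho(s)=\sup_{(x,z)\text{ gated}}\frac{\langle\dot x,z\rangle_s}{\|\dot x\|_s\|z\|_s},\qquad\rho_\kappa=\frac{2\sqrt\kappa}{1+\kappa},\tag{5}$$

$$s_\kappa=\inf\{s\in(0,1):\rho(s)<\rho_\kappa\},\qquad\gamma(\kappa)=\frac1{1+s_\kappa}.\tag{6}$$

Symmetric weights force a correlation of at least $\rho_\kappa$ between $-\dot x$ and $z$ across the population. Gating permits at most $\rho(s)$. The exponent is set by the point where these two numbers cross.

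## 3 The Tolerance Follows a Power Law

Proofs are in Appendix B.

**Theorem 1 (Power Law).** *For every $\kappa\ge1$,*

$$\lim_{a\to\infty}\frac{\log r(a,\kappa)}{\log a}=\gamma(\kappa).$$

*More precisely:*

*(a) For $s_\kappa<s<1$ there is $\varepsilon=\varepsilon(s,\kappa)>0$ with the following property. If $a\ge1$, $S$ satisfies (4), and $L$ is any real matrix with $\|L\|\le\varepsilon a^{1/(1+s)}$, then $-S+L$ is contracting.*

*(b) For $0<s<s_\kappa$ there is $C=C(s,\kappa)$ with the following property. For every sufficiently large $a$, there are $S$ satisfying (4) and an antisymmetric $A$ of rank two, with $\|A\|\le Ca^{1/(1+s)}$, such that $W=-S+A$ is not contracting. For both tanh and ReLU, some continuous periodic input gives (1) a linearly unstable periodic orbit.*

Part (b) rules out every uniformly positive definite metric, including those that depend on state and time. So the conjecture discussed in [1] fails even when the symmetric part is well conditioned and the relative asymmetry $\|A\|/a$ tends to zero.

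**Theorem 2 (Size of the Exponent).** *The function $\rho$ is strictly decreasing. The function $\gamma$ is continuous and nonincreasing, and for an absolute constant $c>0$,*

$$\max\Big\{\frac1\kappa,\ \frac12+\frac c{\sqrt\kappa}\Big\}\ \le\ \gamma(\kappa)\ \le\ \frac{\pi}{4\arctan\sqrt\kappa}.\tag{7}$$

Thus $1-\gamma(\kappa)$ has exact order $\kappa-1$ as $\kappa\downarrow1$, and $\gamma(\kappa)-\frac12$ has exact order $\kappa^{-1/2}$ as $\kappa\to\infty$. The proof also gives numerical bounds, such as $2/3\le\gamma(2)\le0.823$.

### 3.1 What Do Constant Metrics Miss?

**Proposition 3 (Limit of Constant Metrics).** *Let $W=\begin{bmatrix}-a&-r\\r&-a\end{bmatrix}$ with $a>0$. A constant contraction metric valid for all slopes in $[0,1]$ exists if and only if $|r|<2\sqrt{1+a}$.*

This is the example of [1, Theorem 7] with self-inhibition added. It shows that no constant-metric test, including those of [1, 4, 6], can certify a tolerance above $2\sqrt{1+a}$. Theorem 1 exceeds this by the factor $a^{\gamma(\kappa)-1/2+o(1)}$. Tests based on absolute values of the weights [1, 5] certify no tolerance uniformly in $n$, because taking entrywise absolute values can enlarge the spectral radius by a factor of order $\sqrt n$.

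The theorems also show that both ends of the spectrum matter. With the largest eigenvalue held at $-a$, allowing the others to become more negative lowers the exponent from $1$ toward $1/2$. If only the largest eigenvalue is known, no method can beat the exponent $1/2$.

## 4 Negative Feedback Through Firing Rates Has a Strength Limit

**Corollary 4 (Network of Networks).** *Let $\kappa>1$ and $\delta>0$, and let $a$ be sufficiently large in terms of $\kappa$ and $\delta$.*

*(a) If every $S_i$ satisfies (4) and $\|L\|\le a^{\gamma(\kappa)-\delta}$, then (3) is contracting, for any number and any sizes of modules.*

*(b) There are two identical modules satisfying (4), and a negative feedback $L_{12}=-L_{21}^T$ with $L_{11}=L_{22}=0$ and $\|L\|\le a^{\gamma(\kappa)+\delta}$, such that (3) is not contracting.*

Modules can therefore be added or rewired freely as long as the coupling norm stays below the threshold. At the level of exponents, the negative feedback structure $L_{ij}=-L_{ji}^T$ gives no advantage over arbitrary coupling.

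## 5 Discussion

The stability proof constructs no metric. It shows that symmetric inhibition forces perturbations to be regular in time, which limits the energy that antisymmetric weights can supply. The instability proof assembles single-neuron signals that violate this regularity into a ring network. Both arguments depend on the same quantity (5), which is why the exponents match.

The exponent is characterized exactly by (6), but we have not evaluated it in closed form. We conjecture that $\rho(s)=\cos(\pi s/2)$, which would make the upper bound in (7) an equality. We can prove the following case.

**Proposition 5 (Rate Perturbations of One Sign).** *Restricted to pairs with $z\ge0$, the supremum in (5) equals $\cos(\pi s/2)$.*

No result above depends on this conjecture. The constants in Theorem 1 are not computed, and we give no bound on the size of the unstable networks. The law concerns the worst network and the worst input, so a particular network may tolerate more.

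## Appendix A: Extended Background

### A.1 Growth Rates, Norms and Metrics

These facts are standard. Let $\Phi_D$ be the transition matrix of (2). If $\Lambda(W)<\lambda<1$, then (1) contracts at rate $1-\lambda$ in the norm $\sup_{D,\,t\ge0}e^{-\lambda t}|\Phi_D(t)\xi|$.

For smooth $\phi$, let $\Psi(t',t)$ be the linearized flow along the trajectory through $(x,t)$. For $0<c<1-\lambda$, the matrix

$$M(x,t)=\int_t^\infty e^{2c(t'-t)}\Psi^T\Psi\,dt'$$

is bounded and uniformly positive definite. It satisfies $\dot M+MJ+J^TM=-I-2cM$, where $J$ is the Jacobian.

Conversely, suppose a continuous periodic $D$ gives (2) a solution growing like $e^{2t}$. The period matrix depends continuously on $D$ in the weak-* topology, by the Arzelà–Ascoli theorem. Choose a smooth periodic $x^*$ with $\operatorname{diag}\phi'(x^*)$ weak-* close to $D$. For tanh this can be done uniformly. For ReLU, let each coordinate change sign rapidly, with finitely many zeros per period.

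The input $u=\dot x^*+x^*-W\phi(x^*)$ makes $x^*$ a solution with a Floquet multiplier outside the unit disc. The linearization is valid for ReLU too, since the secant slopes converge at almost every time.

### A.2 Fractional Norms

For $0<s<1$, standard Fourier identities give positive constants $C_s,C_s'$ such that

$$\langle f,g\rangle_s=C_s\iint\frac{f(t)g(t')}{|t-t'|^s}\,dt\,dt',\qquad\|\dot v\|_s^2=C_s'[v]_{\mathbb R}^2,\tag{8}$$

where

$$[v]_I^2=\iint_{I\times I}\frac{|v(t)-v(t')|^2}{|t-t'|^{2+s}}\,dt\,dt'.$$

The first identity also holds for finite signed measures whose total variations have finite energy. Splitting at $|\omega|=1$ gives

$$\|f\|_s^2\le C\big(\|f\|_{L^1}^2+\|f\|_{L^2}^2\big),\qquad\|\dot v\|_s^2\le C\|v\|_{H^1}^2.\tag{9}$$

If at each point at most one of the functions $v_k$ is nonzero, then at most two of them contribute to any increment. Hence (8) gives

$$\Big\|\sum_k\dot v_k\Big\|_s^2\le2\sum_k\|\dot v_k\|_s^2.\tag{10}$$

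By mollification, the bound $|\langle\dot x,z\rangle_s|\le\rho(s)\|\dot x\|_s\|z\|_s$ extends to compactly supported distributions with disjoint supports and finite norms. For vector signals, inner products and squared norms are summed over coordinates.

## Appendix B: Proofs for Main Results

Theorem 2 is proved independently in Section B.3. It gives $\rho(s)<\rho_\kappa$ for $s>s_\kappa$, and $\rho(s)>\rho_\kappa$ for $s<s_\kappa$. It also gives $0<s_\kappa<1$ when $\kappa>1$, and $s_1=0$.

The limit in Theorem 1 then follows from parts (a) and (b). For $\kappa=1$, the upper bound follows from $r(a,1)\le r(a,2)$.

### B.1 Proof of Theorem 1(a)

We first pass from gated pairs to neurons of finite gain. The result is an integral quadratic constraint in the spirit of [9].

**Lemma 6.** *Let $\rho'>\rho(s)$. There is $C=C(s,\rho')$ with the following property. If $x\in H^1(\mathbb R)$ has compact support and $z(t)=d(t)x(t)$ with $0\le d\le G$, then*

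$$2|\langle\dot x,z\rangle_s|\le\rho'\big(\|\dot x\|_s^2+\|z\|_s^2\big)+C\Big(G^s\!\int xz+G^{s-1}\!\int\dot x^2\Big).$$

*Proof.* Replacing $(x,z)$ by $(x(t/G),G^{-1}z(t/G))$ reduces to $G=1$. Set $d=1$ off the support of $x$. Split $\mathbb R$ into consecutive intervals $I_k$ with $\int_{I_k}d=1$. Each has length at least $1$. Put

$$E_k=\int_{I_k}(xz+\dot x^2),\qquad E=\sum_kE_k.$$

At some point of $\overline{I_k}$ we have $x^2\le E_k$. Hence $x^2\le4E_k$ on some unit interval $J_k\subset\overline{I_k}$.

Fix $\eta,\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$ and $\eta=1$ near $\operatorname{supp}\varphi$. Let $\eta_k,\varphi_k$ be their translates to $J_k$. Then

$$\tilde x=x-\sum_k\eta_kx,\qquad\tilde z=\sum_k\varphi_k\int_{I_k}z$$

have disjoint compact supports, and $\|x-\tilde x\|_{H^1}^2\le CE$.

By Cauchy–Schwarz, $(\int_{I_k}|z|)^2\le E_k$. Also $\int_{I_k}z^2\le E_k$. The function $(z-\tilde z)1_{I_k}$ has mean zero, so its primitive vanishes outside the interior of $I_k$. Now (9) and (10) give

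$$\|\dot x-\dot{\tilde x}\|_s^2+\|z-\tilde z\|_s^2\le CE.$$

Apply the definition of $\rho(s)$ to $(\tilde x,\tilde z)$, and absorb the cross terms by Young's inequality. ∎

Fix $\rho(s)<\rho'<\rho_\kappa$. Below, $C$ depends only on $s$ and $\kappa$. We prove that, for small $\varepsilon$ and every $a>0$, the matrix $W=-S+L$ is contracting whenever

$$\|L\|\le\varepsilon\min\{a,\ a^{1/(1+s)}\}.$$

This hypothesis survives multiplication of $S$, $L$ and $a$ by any $\theta\in(0,1]$. So if the claim fails, we may assume $\Lambda(W)=1$. Then $1\le\|W\|\le2\kappa a$, and negative powers of $a$ are bounded.

Let $1<\lambda<2$, and let $x$ solve $\dot x=-\lambda x+WD(t)x$ on $[0,\infty)$. It decays exponentially. Fix $\chi\in C_c^\infty(0,2)$ whose integer translates $\chi_j$ satisfy $\sum_j\chi_j^2=1$. For $j\ge0$, put

$$X=\chi_jx,\quad Z=DX,\quad e=(\dot\chi_j-\lambda\chi_j)x,\quad P=\int X^TZ,\quad m_j=\int_j^{j+2}|x|^2.$$

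Then $\dot X=WZ+e$ and $\int|Z|^2\le P$. By (9), $\|e\|_{L^2}^2+\|e\|_s^2\le Cm_j$. In particular, $\int|\dot X|^2\le C(a^2P+m_j)$.

**Step 1: regularity.** Let $G=a\sqrt\kappa$ and $Y=GZ$. Summing Lemma 6 over the neurons gives

$$-2\langle\dot X,Y\rangle_s\le\rho'\big(\|\dot X\|_s^2+\|Y\|_s^2\big)+C(a^{1+s}P+m_j).$$

Every eigenvalue $\mu$ of $S/G$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, so $2\mu\ge\rho_\kappa(1+\mu^2)$. Thus $F=-SZ$ satisfies

$$-2\langle F,Y\rangle_s\ge\rho_\kappa\big(\|F\|_s^2+\|Y\|_s^2\big).$$

Moreover, $\|\dot X-F\|_s\le\varepsilon\|Y\|_s+C\sqrt{m_j}$. Since $\rho'<\rho_\kappa$, for small $\varepsilon$ these three inequalities give

$$\|\dot X\|_s^2\le C(a^{1+s}P+m_j).\tag{11}$$

**Step 2: energy.** Write $-W^{-1}=M+B$, with $M$ symmetric and $B$ antisymmetric. Put $\Omega=a^{s/(1+s)}$. Since $\|W^{-1}+S^{-1}\|\le2\|L\|/a^2$, for small $\varepsilon$ we have

$$\frac{I}{2\kappa a}\preceq M\preceq\frac{2I}a,\qquad\|B\|\le\frac{2\varepsilon}{a\Omega}.$$

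Multiply $(M+B)(\dot X-e)=-Z$ by $X^T$ and integrate. Because $\int X^TM\dot X=0$ and $X^TBe=0$,

$$\int(\lambda\chi_j^2-\chi_j\dot\chi_j)\,x^TMx+P=-\int X^TB\dot X\le\|B\|\int|\omega|\,|\hat X|^2d\omega.$$

Now use $|\omega|\le\Omega+\Omega^{-s}|\omega|^{1+s}$, the bound (11), and $\Omega^{1+s}=a^s$. The right side is at most $C\varepsilon(P+m_j/a)$. For small $\varepsilon$, the term in $P$ is absorbed on the left.

Sum over $j\ge0$. On $[1,\infty)$ we have $\sum\chi_j^2=1$ and $\sum\chi_j\dot\chi_j=0$. Therefore

$$\frac1{2\kappa}\int_1^\infty|x|^2\le C\int_0^1|x|^2+C\varepsilon\int_0^\infty|x|^2.$$

For small $\varepsilon$ this gives $\int_0^\infty|x|^2\le K|x(0)|^2$. Here $K$ may depend on $W$, but not on $\lambda$ or $D$.

**Step 3: decay.** We finish with Datko's argument [10]. The last bound holds from every starting time, so $V(t)=\int_t^\infty|x|^2$ satisfies $\dot V\le-V/K$. Also $|x(t+1)|^2\le e^{2\|W\|}V(t)$. Hence $\Lambda(W)\le\lambda-1/(2K)$. Letting $\lambda\downarrow1$ contradicts $\Lambda(W)=1$. ∎

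### B.2 Proof of Theorem 1(b)

We construct the signals first and the weights last, as in losslessness proofs in robust control [11]. Here $\kappa>1$, so $\rho_\kappa<1$. For complex vectors, put

$$\mathcal Q(U,Z)=2\operatorname{Re}Z^*U-\rho_\kappa(|U|^2+|Z|^2).$$

**Lemma 7.** *If $Z^*U$ is real and $\mathcal Q(U,Z)>0$, then $U=\Sigma Z$ for a Hermitian $\Sigma$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$.*

*Proof.* Let $m=1/\rho_\kappa$ and $V=U-mZ$. Then $Z\ne0$, $Z^*V$ is real, and $|V|^2\le(m^2-1)|Z|^2$. Two unit vectors with real inner product are exchanged by a Hermitian unitary matrix. Hence $V=RZ$ with $R$ Hermitian and $\|R\|\le\sqrt{m^2-1}$. Take $\Sigma=mI+R$, and note that $m\pm\sqrt{m^2-1}=\kappa^{\pm1/2}$. ∎

A **pulse** is a pair of smooth real functions $(x,z)$ such that:

- $\dot x$ and $z$ have compact support, and $x(-\infty)=-x(\infty)$;
- $x=0$ on $\operatorname{supp}z$;
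- the sets $\{z>0\}$ and $\{z<0\}$ have disjoint closures.

Its **surplus** $q=\mathcal Q(-\hat{\dot x},\hat z)$ is an even Schwartz function. The dilate $(x(\ell t),\ell z(\ell t))$ has surplus $q(\omega/\ell)$.

For every $\sigma\in(0,s_\kappa)$, some pulse satisfies

$$\int_0^\infty q(\xi)\,\xi^{\sigma-1}d\xi>0.\tag{12}$$

Indeed, $\rho(\sigma)>\rho_\kappa$ gives a gated pair with this property. To separate the signs of $z$, replace it by $\vartheta(z)$. Here $\vartheta$ is smooth and nondecreasing, vanishes near $0$, and is uniformly close to the identity. By (9), this preserves (12).

**Step 1: positive surplus at every frequency.** Call $\sigma\in(0,1)$ *attainable* if there are finitely many pulses and piecewise continuous weights $0\le w_j(\ell)\le C\ell^{-\sigma}$ such that, for some $c>0$,

$$F(\omega):=\sum_j\int_1^\infty w_j(\ell)\,q_j(\omega/\ell)\frac{d\ell}\ell\ \ge\ c(1+\omega)^{-\sigma}\qquad(\omega\ge0).$$

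Let $F_N$ be the same expression with the integrals cut off at $N$. The bounds on $w_j$ and the decay of $q_j$ give

$$|F-F_N|\le CN^{-\sigma},\qquad|F_N(\omega)|\le CN^{-\sigma}(N/\omega)^4\quad(\omega\ge N).\tag{13}$$

We claim that the supremum $\sigma_*$ of the attainable exponents is at least $s_\kappa$.

First, small exponents are attainable. Let $x$ decrease from $\frac12$ to $-\frac12$ and vanish near $0$. Let $z\ge0$ be supported there, with integral $1$. Then $q(0)=2-2\rho_\kappa>0$. The weight $\ell^{-\sigma}$ gives

$$F(\omega)=\omega^{-\sigma}\int_0^\omega q(\xi)\xi^{\sigma-1}d\xi.$$

As $\sigma\downarrow0$, an interval at the origin on which $q\ge q(0)/2$ contributes order $1/\sigma$ to the integral, while the rest stays bounded. This proves the required lower bound for small $\sigma$.

Now suppose $\sigma_*<s_\kappa$. Take a pulse satisfying (12) at $\sigma_*$. For small $\delta>0$, put $\sigma_\pm=\sigma_*\pm\delta\in(0,1)$ and $v(\ell)=\min\{\ell^{-\sigma_-},\ell^{-\sigma_+}\}$. Then

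$$\Big|\frac{v(\omega/\xi)}{v(\omega)}-\xi^{\sigma_*}\Big|\le\xi^{\sigma_*}\big(\max\{\xi,1/\xi\}^\delta-1\big).$$

By dominated convergence, we can fix $\delta$ so that

$$\int_0^\infty v(\ell)\,q(\omega/\ell)\frac{d\ell}\ell\ge c\,v(\omega)\qquad(\omega>0).\tag{14}$$

Choose an attainable $\sigma>\sigma_-$. To its truncated mixture $F_N$, add the new pulse with weight $KN^{-\sigma}v(\ell/N)$ on $\ell\ge1$. For $\omega\le1$, the added surplus is $O(KN^{\sigma_--\sigma})$. For $\omega\ge1$, apply (14) and subtract the range $\ell<1$. This shows that the added surplus is at least

$$cKN^{-\sigma}v(\omega/N)-CKN^{\sigma_--\sigma}\omega^{-4}.$$

Choose $K$ so that half of the first term dominates the first bound in (13) on $[1,N]$ and the second on $[N,\infty)$. Then choose $N$ large. The total surplus is now at least $c'(1+\omega)^{-\sigma}$ on $[0,N]$, and at least $c'N^{-\sigma}(N/\omega)^{\sigma_+}$ beyond. So $\sigma_+$ is attainable, a contradiction.

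Increasing $s$ only strengthens the conclusion of part (b). We may therefore assume that $s$ is attainable.

**Step 2: periodic signals.** Dilate all pulses by a common factor so that $\dot x$ and $z$ are supported in $(-1,1)$. Include with each pulse its reversal $(-x(-t),z(-t))$, with the same weight. Reversal conjugates both $\hat{\dot x}$ and $\hat z$, so the imaginary parts of their products cancel. For each pulse, choose $\zeta\in C_c^\infty(-1,1)$ equal to $\pm(1+\max|z|)$ on $\{\pm z>0\}$.

Let $N$ be large and put $\lambda=N^{-s}$. From here on, constants do not depend on $N$. Replace the integrals in $F_N$ by Riemann sums, with scales $\ell_j$ and positive weights $\mu_j^2$, treating a pulse and its reversal alike. Dilation is continuous in Schwartz space, so the errors can be made smaller than any prescribed multiple of $(1+|\omega|)^{-7}$.

Each term defines one *cell type*. On $[-\pi/2,\pi/2]$, put

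$$x_j(t)=\mu_j\Big(x(\ell_jt)+\frac{\ell_j}N\zeta(\ell_jt)\Big),\qquad z_j(t)=\mu_j\ell_jz(\ell_jt),$$

where $(x,z)$ is the pulse of that term. Extend both by $f(t+\pi)=-f(t)$. The extensions are smooth and satisfy

$$x_jz_j\ge0\quad\text{and}\quad|z_j|<N|x_j|\qquad\text{on }\operatorname{supp}z_j.\tag{15}$$

For odd $k$, write $f[k]=\int_{-\pi/2}^{\pi/2}f(t)e^{-ikt}dt$. Define vectors $Z_k$ and $U_k$, indexed by cell type, by

$$Z_{k,j}=z_j[k]=\mu_j\hat z(k/\ell_j),$$

$$U_{k,j}=-(ik+\lambda)x_j[k]=-\mu_j\Big(1+\frac\lambda{ik}\Big)\Big(\hat{\dot x}(k/\ell_j)+\frac{ik}N\hat\zeta(k/\ell_j)\Big).$$

Negative $k$ give the conjugates, so let $k\ge1$. For each of the finitely many Schwartz functions $g$ occurring here, sufficiently fine Riemann sums satisfy

$$\sum_j\mu_j^2|g(k/\ell_j)|^2\le C\int_1^N\ell^{-s}(1+k/\ell)^{-7}\frac{d\ell}\ell\le Ck^{-s}(1+k/N)^{-6}.$$

Without the terms in $\lambda/k$ and $k/N$, the number $Z_k^*U_k$ is real and $\mathcal Q(U_k,Z_k)$ is the Riemann sum for $F_N(k)$. By Cauchy–Schwarz, those terms change either quantity by at most $CN^{-s}\epsilon_k$, where

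$$\epsilon_k=\big(k^{-1-s}+(k/N)^{1-s}\big)(1+k/N)^{-5}\le2(1+k/N)^{-4}.$$

Together with (13), this gives

$$|\operatorname{Im}Z_k^*U_k|\le CN^{-s}\epsilon_k,\qquad\mathcal Q(U_k,Z_k)\ge-CN^{-s}(1+k/N)^{-4}.\tag{16}$$

For large $N$ we also have $\mathcal Q(U_1,Z_1)\ge c$ and $|U_1|+|Z_1|\le C$. Hence $|Z_1|\ge c'$.

**Step 3: one more cell type removes the errors.** Let $\varphi(t)=\frac32(1-|t|)_+^2$. Its transform $6(\xi-\sin\xi)/\xi^3$ is positive and comparable to $(1+|\xi|)^{-2}$. Put

$$f_k=\hat\varphi(k/N),\qquad\mu=KN^{-s/2},\qquad\theta_k=-\frac{\operatorname{Im}Z_k^*U_k}{\mu^2f_k^2}.$$

By (16) and $s<1$,

$$\sup_k|\theta_k|+\sum_k\frac{f_k|\theta_k|}{|k|}\le CK^{-2}.\tag{17}$$

Let $z_0$ be the antiperiodic extension of $\mu N\varphi(Nt)$, so that $z_0[k]=\mu f_k$. Let $x_0=4\mu\cos t+y$, where $y$ is the real antiperiodic function with

$$-(ik+\lambda)\,y[k]=\mu f_k(1+i\theta_k).$$

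The part of $y$ not involving $\theta_k$ is

$$-(1+e^{-\lambda\pi})^{-1}\int_0^\pi e^{-\lambda h}z_0(t-h)\,dh,$$

which has modulus at most $\mu$. By (17), the rest has modulus at most $\mu/2$ for large $K$. Thus $x_0\ge2\mu$ on $[-1/N,1/N]$ for large $N$, and the new type satisfies (15).

Append this type to $U_k$ and $Z_k$. For $k\ge3$ it makes $Z_k^*U_k$ real and adds $\mu^2f_k^2(2-2\rho_\kappa-\rho_\kappa\theta_k^2)$ to $\mathcal Q$. By (16) and (17), we can fix $K$, independently of $N$, so that $\mathcal Q(U_k,Z_k)>0$ for all odd $k\ge3$.

For $k=1$ the new entries are $O(N^{-s/2})$. So for large $N$ we still have $\mathcal Q(U_1,Z_1)>0$, and $\eta=\operatorname{Im}Z_1^*U_1$ is $O(N^{-s})$. Put

$$A_1=-i\eta\,Z_1Z_1^*/|Z_1|^4,\qquad A_k=0\quad(|k|\ne1).$$

Then $A_1$ is skew-Hermitian and $\|A_1\|\le CN^{-s}$. Adding $A_1Z_1$ to $U_1$ makes its inner product with $Z_1$ real and does not decrease $\mathcal Q$.

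Lemma 7 now gives Hermitian matrices $\Sigma_k$, with spectra in $[\kappa^{-1/2},\kappa^{1/2}]$, such that

$$(-\Sigma_k+A_k)Z_k=-U_k\qquad(k\ge1\text{ odd}).\tag{18}$$

Put $\Sigma_k=I$ for even $k$. Define $\Sigma_{-k}$ and $A_{-k}$ by conjugation.

**Step 4: a finite ring.** Let $m\ge3$ be odd. Place one neuron of each type at each site $l\in\mathbb Z_m$. Let $S^\circ$ and $A^\circ$ be the block circulant matrices that act on the spatial mode $e^{2\pi ikl/m}$ as $\Sigma_k$ and $A_k$, for $|k|<m/2$.

Both matrices are real. The first is symmetric, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The second is antisymmetric, with rank at most two and norm at most $CN^{-s}$. Put $W^\circ=-S^\circ+A^\circ$.

Let $\mathbf z_{j,l}(t)=z_j(t+2\pi l/m)$. The periodic solution of $\dot{\mathbf x}+\lambda\mathbf x=W^\circ\mathbf z$ has the form $\mathbf x_{j,l}(t)=x_j^{(m)}(t+2\pi l/m)$. By (18), $x_j^{(m)}$ and $x_j$ have the same Fourier coefficients for $|k|<m/2$. The coefficients of both are bounded by $C|Z_k|/|k|$, which is summable. So $x_j^{(m)}\to x_j$ uniformly as $m\to\infty$.

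The strict inequality in (15) holds on a compact set and keeps $x_j$ away from zero there. Hence (15) also holds for $x_j^{(m)}$ when $m$ is large. It follows that $\mathbf z=ND(t)\mathbf x$ for a continuous periodic diagonal $D$ with entries in $[0,1]$. Therefore $\xi=e^{\lambda t}\mathbf x$ is a nonzero solution of $\dot\xi=NW^\circ D(t)\xi$.

Speed up time by the factor $2/\lambda$. The matrix $W=2N^{1+s}W^\circ$ then gives (2) a solution growing like $e^{2t}$. It has the form $-S+A$, where $S$ satisfies (4) with $a=2N^{1+s}/\sqrt\kappa$, and

$$\|A\|\le CN\le C'a^{1/(1+s)}.$$

Since $N$ is a real parameter, every large $a$ occurs. Part (a) excludes $A=0$, so $A$ has rank two. Section A.1 supplies the unstable periodic orbits. ∎

### B.3 Proof of Theorem 2

**Step 1: a lower bound on $\rho$.** For $s/2<\beta<1/2$, let

$$f(t)=t_+^{\beta-1}e^{-t}/\Gamma(\beta),\qquad x(t)=\int_{-\infty}^tf,\qquad z(t)=f(-t).$$

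The transforms of $\dot x$ and $z$ are $(1\pm i\omega)^{-\beta}$. They have equal moduli and finite norms, and their phases differ by less than $\pi\beta$. So the correlation in (5) is at least $\cos\pi\beta$.

This pair is a limit of gated pairs with $z\ge0$. To see this, shift $z$ slightly to the left, multiply $x$ and $z$ by a smooth cutoff at scale $R$, and mollify. The cutoff error has squared norm $O(R^{-s})$. Letting $\beta\downarrow s/2$ gives

$$\rho(s)\ge\cos(\pi s/2).\tag{19}$$

**Step 2: upper bounds on $\rho$.** Put

$$H(s)=2^{-s}\pi^{-1/2}\,\Gamma\Big(\frac{1-s}2\Big)\Gamma\Big(1+\frac s2\Big).$$

The function $\log H$ and its derivative vanish at $0$. Also $(\log H)''\ge\frac14(\log\Gamma)''(\frac12)=\pi^2/8$. So $H(s)\ge1+s^2/2$.

We use the fractional Hardy inequality of Loss and Sloane [12, Theorem 2.1], which builds on that of Bogdan and Dyda. For a bounded interval $I=(t_0,t_1)$ and $w\in C_c^\infty(I)$, it states

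$$[w]_I^2\ge\frac{2(H(s)-1)}{1+s}\int_Iw^2\Big(\frac1{t-t_0}+\frac1{t_1-t}\Big)^{1+s}dt.$$

It extends to $w\in H_0^1(I)$ by density.

Let $w$ be a sum of such functions on finitely many disjoint intervals $I$. The pairs $(t,t')$ that do not lie in a common interval contribute to $[w]_{\mathbb R}^2$ at most

$$\frac4{1+s}\sum_I\int_Iw^2\big((t-t_0)^{-1-s}+(t_1-t)^{-1-s}\big)dt.$$

Consequently,

$$[w]_{\mathbb R}^2\le\frac{H(s)+1}{H(s)-1}\sum_I[w]_I^2.\tag{20}$$

Given a gated pair, cover $\operatorname{supp}x$ by finitely many disjoint bounded open intervals $I$ on which $z=0$. Let $y$ be a primitive of $z$. It is constant on each $I$, so $\sum_I[x]_I^2\le[x-\theta y]_{\mathbb R}^2$ for every real $\theta$. Apply (20) and minimize over $\theta$ to obtain

$$\rho(s)^2\le\frac2{1+H(s)}\le\frac1{1+s^2/4}.\tag{21}$$

Near $s=1$ we need a better bound. Let $\Pi$ be the orthogonal projection on $L^2$ that replaces a function by its mean on each $I$ and leaves it unchanged elsewhere. Then $(1-\Pi)\dot v=\dot w$, where $w$ equals $v$ minus its affine interpolant on each $I$, and vanishes elsewhere.

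At $s=1/2$, the fractional Morrey inequality gives $|v(t_1)-v(t_0)|^2\le C|I|^{1/2}[v]_I^2$. Hence $[w]_I\le C[v]_I$. By (20), the operator $R=2\Pi-1$ has norm at most $e^K$ for $\|\cdot\|_{1/2}$, where $K>0$ is absolute. At $s=1$ it is an isometry.

Interpolation of weighted $L^2$ spaces [13], applied on the Fourier side, bounds its norm by $e^{2K(1-s)}$ for $1/2\le s\le1$. Normalize $\|\dot x\|_s=\|z\|_s=1$ and use $R(z-\dot x)=z+\dot x$. This gives

$$\rho(s)\le\tanh\big(2K(1-s)\big)\le2K(1-s)\qquad(1/2\le s<1).\tag{22}$$

**Step 3: strict monotonicity.** Let $0<s<s'<1$. We use the classical computation of Riesz energies under a stable process [14]. Let $\tau$ be a two-sided stable subordinator of index $s/s'$. It is strictly increasing and has stationary increments, and $\tau(\ell\,\cdot)$ has the law of $\ell^{s'/s}\tau$. All negative moments of $\tau(1)$ are finite.

For $f\in C_c^\infty$, let $f^\tau$ be the image of the measure $f\,dt$ under $\tau$. By (8) and Fubini's theorem, there is $m\in(0,\infty)$ such that

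$$\mathbb E\langle f^\tau,g^\tau\rangle_s=m\langle f,g\rangle_{s'}.\tag{23}$$

Fix $0\le h\in C_c^\infty(0,1)$ with $\|\dot h\|_s=1$. For each jump interval $J=(\tau(t-),\tau(t))$, let

$$h_J=|J|^{s/2}\,h\big((\,\cdot-\inf J)/|J|\big).$$

Then $\|\dot h_J\|_s=1$. By (10) and duality, $\sum_J\langle F,\dot h_J\rangle_s^2\le2\|F\|_s^2$. Thus the quadratic form

$$B(f)=\mathbb E\sum_J\langle f^\tau,\dot h_J\rangle_s^2$$

is at most $2m\|f\|_{s'}^2$.

The form $B$ is translation invariant, so it is given by a bounded even Fourier multiplier against the weight $|\omega|^{s'-1}$. Under dilations it scales exactly as $\|f\|_{s'}^2$ does. So the multiplier is a constant $b$, and $B(f)=b\|f\|_{s'}^2$.

This constant is positive. Take a nonzero $f\ge0$. The potential of $f^\tau$ for the kernel in (8) is strictly decreasing on every $J$ to the right of its support. Integration by parts gives $\langle f^\tau,\dot h_J\rangle_s>0$ there.

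Now take a gated pair with $\|\dot x\|_{s'}=\|z\|_{s'}=1$. Write $\rho=\rho(s)$, which is less than $1$ by (21). The generalized inverse $\tau^{-1}$ is continuous, and $\dot x^\tau$ is the derivative of $x\circ\tau^{-1}$. For any finite family of coefficients $e_J$, the function $x\circ\tau^{-1}+\sum e_Jh_J$ and the measure $z^\tau$ have disjoint compact supports.

Put $p_J=\langle(z-\rho\dot x)^\tau,\dot h_J\rangle_s$. The definition of $\rho$ and (10) give

$$0\le\rho\big(\|\dot x^\tau\|_s^2+\|z^\tau\|_s^2\big)-2\langle\dot x^\tau,z^\tau\rangle_s-2\sum e_Jp_J+2\sum e_J^2.$$

Take $e_J=p_J/2$, exhaust the jumps, and take expectations. By (23),

$$2m\big(\rho-\langle\dot x,z\rangle_{s'}\big)\ge\tfrac b2\|z-\rho\dot x\|_{s'}^2\ge\tfrac b2(1-\rho)^2.$$

This gap does not depend on the pair. Hence $\rho(s')<\rho(s)$.

**Step 4: the exponent.** By (22), the set in (6) is nonempty. The generalized inverse of a strictly decreasing function is continuous. Since $\rho_\kappa$ is continuous and decreasing in $\kappa$, the function $\gamma$ is continuous and nonincreasing.

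We have $\rho_\kappa=\cos(2\arctan\sqrt\kappa-\pi/2)$ and $\rho_\kappa^{-2}=1+(\kappa-1)^2/(4\kappa)$. So (19), (21) and (22) give, in turn,

$$1+s_\kappa\ge\frac4\pi\arctan\sqrt\kappa,\qquad s_\kappa\le\kappa-1,\qquad1-s_\kappa\ge\min\Big\{\frac12,\frac{\rho_\kappa}{2K}\Big\}.$$

These imply (7). Finally, $H(1/2)>1.31$, so (21) gives $\rho(1/2)<0.931<\rho_2$. Hence $\gamma(2)\ge2/3$. ∎

### B.4 Proofs of Proposition 3 and Corollary 4

Let $R$ be the rotation by $\pi/2$. Conjugation by $R$ preserves $W$ and the set of slope matrices. So if $M$ is a valid constant metric, then so is $M+R^TMR=(\operatorname{tr}M)I$.

It remains to test the identity metric at the four vertices $D$. The vertices $0$ and $I$ impose no condition. At each of the other two, the symmetric part of $-I+WD$ is negative definite exactly when $r^2<4(1+a)$. This proves Proposition 3.

Corollary 4(a) is Theorem 1(a) for a block diagonal $S$. For part (b), take $S$ and $A$ from Theorem 1(b), with $s$ close to $s_\kappa$. Put $S_1=S_2=S$ and $L_{12}=L_{21}=A$. With equal inputs, the subspace $x_1=x_2$ is invariant and carries the unstable network $-S+A$. ∎

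### B.5 Proof of Proposition 5

The pairs used for (19) have $z\ge0$, so only the upper bound remains. Put $\alpha=\pi s/2$ and

$$T(f,g)=\iint_{t>t'}f(t)g(t')(t-t')^{-s}dt\,dt'.$$

The transform of $t_+^{-s}$ has argument $\pm(\pi/2-\alpha)$. Hence $\operatorname{Re}\big(e^{i\alpha}T(F,\bar F)\big)\ge0$ for every complex $F$.

Let $p$ and $n$ be the positive and negative parts of $x$, and take $F=z-e^{-i\alpha}\dot p+e^{i\alpha}\dot n$. Expanding gives

$$\begin{aligned}&\cos\alpha\,\big(T(\dot x,\dot x)+T(z,z)\big)-T(\dot x,z)-T(z,\dot x)\\&\qquad=\operatorname{Re}\big(e^{i\alpha}T(F,\bar F)\big)+2\sin^2\alpha\,\big[T(\dot n,z)-T(z,\dot p)-2\cos\alpha\,T(\dot n,\dot p)\big].\end{aligned}$$

Since $p,n,z\ge0$, integration by parts gives

$$T(\dot n,z)\ge0,\qquad T(z,\dot p)\le0,\qquad T(\dot n,\dot p)\le0.$$

For the last of these, first use $(p-\epsilon)_+$ and $(n-\epsilon)_+$, whose supports are disjoint, and let $\epsilon\downarrow0$.

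The left side of the identity is therefore nonnegative. By (8), $2\langle\dot x,z\rangle_s\le\cos\alpha\,(\|\dot x\|_s^2+\|z\|_s^2)$. Normalizing both signals finishes the proof. ∎
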